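\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Optimal Selling Rule\\ for a Markov Chain Asset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sale, at a fixed positive cost, of a stock whose rate of return
is switched between a positive and a negative value by an observable two-state
Markov chain. The discount rate is assumed to be positive and larger than the
growth rate of the expected price. Zhang described the value functions and an
optimal rule by means of at most two thresholds. We give a short,
self-contained proof of his theorem. It rests on one bound for the slope of
the candidate value function, which handles his two cases together. The same
bound shows that the side condition in his two-threshold case always holds.
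\end{abstract}

\section{Introduction}

A simple alternative to a geometric Brownian motion is a price that rises and
falls at two fixed rates, changing direction at the jumps of a Markov chain.
Its logarithm is a telegraph process, and its Hamilton--Jacobi--Bellman (HJB)
equations involve only first derivatives. Related models have been used for
option pricing by Ratanov and Melnikov \cite{RM} and for mean-reversion
trading by Tie and Zhang \cite{TZ}.

The best time to sell is often given by thresholds; see {\O}ksendal
\cite[Chapter 10]{Ok} for a geometric Brownian motion and Guo and Zhang
\cite{GZ} for its regime-switching version. Dalang and Hongler \cite{DH}
solved the problem for a telegraph price with equal jump rates and positive
mean drift. They also allowed both return rates to be positive, which we do
not consider. They observed that checking a guessed solution is more
elementary but needs heavy algebra. They therefore used the general theory of
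the Snell envelope, derived the shape of the stopping region, and computed the
constants case by case. Zhang \cite{Z} allowed arbitrary jump rates and checked
the HJB equations directly. His argument treats two cases separately. It uses
four lemmas about a characteristic root, proved from the quadratic formula, and
a longer computation of the same kind in the first case. In the second case,
some of the required inequalities remain as a hypothesis, $x^*\le X_0$.

Here we prove Theorems 1--4 of \cite{Z} without that hypothesis, without the
Snell envelope, and without solving the characteristic equation. In the
notation introduced below, the proof comes down to the chain
\[
v'(x,1)\ \le\ \max\{1,A_0\}\ <\ \frac{\rho+\lambda_2-f_2}{\lambda_2}
\ <\ \frac1{\kappa_2}.
\]
Comparing the slope with the last term shows that the candidate $v$ dominates
the payoff below the threshold $x^*$, and gives the generator inequality just
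above $x^*$. Comparing it with the third term carries that inequality to all
higher prices. The two cases are distinguished only in a few lines that set up
the candidate.

The candidate itself is that of \cite{DH,Z}, and the martingale verification
is standard. Dalang and Hongler also read one-sided derivatives off the
first-order equations, test the characteristic polynomial at special points,
and obtain integrability from a power martingale; see Section 6, Lemma 9 and
Theorem 1 of \cite{DH}. Zhang uses a slope bound between the two thresholds in
his second case. In his first case he remarks, after the proof, that
$v(\cdot,1)$ is differentiable at $x^*$. Our simplification is to establish
this differentiability first, in both cases. The slope bound then holds on the
whole half-line, and the chain above replaces the algebra.

The model and assumptions are stated in \S2. We construct the candidate and
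check the HJB equations in \S3. Optimality and two examples are in \S4, and
\S5 concludes. The appendix records the form of Dynkin's formula that we use.

\section{Problem Formulation}

Let $\alpha_t$ be a right-continuous Markov chain on $\{1,2\}$ that leaves
state $i$ at rate $\lambda_i>0$, and let $\mathcal F_t$ be its filtration. The
stock price is
\[
S_t=x\exp\int_0^t f_{\alpha_s}\,ds,\qquad x>0.
\]
Fix a transaction cost $K>0$ and a discount rate $\rho>0$. For $\alpha_0=i$
and an $\mathcal F_t$ stopping time $\tau$, possibly infinite, put
\[
J(x,i,\tau)=E\left[e^{-\rho\tau}(S_\tau-K)I_{\{\tau<\infty\}}\right],
\qquad V(x,i)=\sup_\tau J(x,i,\tau).
\]
(For $x=0$ one never sells, and the value is $0$.) Our standing assumptions
are those of \cite{Z}:
\begin{itemize}
\item[] {\bf (A1)} $f_2<0<f_1$;
\item[] {\bf (A2)}
$\Phi(\rho):=(\rho+\lambda_1-f_1)(\rho+\lambda_2-f_2)-\lambda_1\lambda_2>0$.
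\end{itemize}
The smaller root of $\Phi$ lies below $f_2-\lambda_2<0$. Thus (A2) says that
$\rho$ exceeds the larger root, which is the exponential growth rate of
$ES_t$.

\section{HJB Equations}

Write $\mathcal L=\rho-\mathcal A$, where $\mathcal A$ is the generator of
$(S_t,\alpha_t)$. That is,
\[
\mathcal Lv(x,i)=(\rho+\lambda_i)v(x,i)-f_i\,xv'(x,i)-\lambda_iv(x,3-i).
\]
The HJB equations are
\begin{equation}\label{HJB}
\min\{\mathcal Lv(x,i),\ v(x,i)-(x-K)\}=0,\qquad i=1,2.
\end{equation}

We begin with the constants. Let
\[
p_i(s)=\frac{\rho+\lambda_i-f_is}{\lambda_i},\qquad
\gamma_1=\frac{\rho+\lambda_1}{f_1}.
\]
By (A1), $p_1$ is strictly decreasing with $p_1(\gamma_1)=0$, and $p_2$ is
strictly increasing with $p_2(0)>1$. Assumption (A2) reads $p_1(1)p_2(1)>1$.
Hence $p_1(1)>0$ and $\gamma_1>1$. By the intermediate value theorem, there is
a $\beta_2\in(1,\gamma_1)$ with
\[
p_1(\beta_2)p_2(\beta_2)=1.
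\]
The quadratic $p_1p_2-1$ is concave and positive at $0$, so $\beta_2$ is its
only positive root. It is the number called $\beta_2$ in \cite{Z}. Set
\[
\kappa_2=p_1(\beta_2),\qquad A_0=\frac1{p_1(1)},\qquad
B_0=-\frac{\lambda_1K}{\rho+\lambda_1},\qquad m=\max\{1,A_0\}.
\]
Since (A2) gives $A_0<p_2(1)$, we have
\begin{equation}\label{chain}
1\ \le\ m\ <\ p_2(1)\ <\ p_2(\beta_2)=\frac1{\kappa_2}.
\end{equation}

The candidate is built from two elementary solutions. By the choice of
$\beta_2$ and $\kappa_2$, the pair
\begin{equation}\label{h}
h(x,1)=x^{\beta_2},\quad h(x,2)=\kappa_2x^{\beta_2}
\qquad\mbox{satisfies}\qquad \mathcal Lh=0.
\end{equation}
For any constant $C_1$, the function $\phi(x)=C_1x^{\gamma_1}+A_0x+B_0$
satisfies
\begin{equation}\label{ode}
f_1x\phi'(x)=(\rho+\lambda_1)\phi(x)-\lambda_1(x-K).
\end{equation}
We now choose $C_1$ and a level $x_0^*\in(K,\infty]$ so that
\begin{equation}\label{phi}
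\phi(x)>x-K\quad\mbox{and}\quad\phi'(x)\le m\qquad\mbox{on }(0,x_0^*).
\end{equation}

\subsection*{Case I: $\rho\le f_1$}

Take $x_0^*=\infty$ and $C_1=0$. Here $m=A_0\ge1$ and $B_0>-K$, which gives
(\ref{phi}).

\subsection*{Case II: $\rho>f_1$}

Take $x_0^*=\rho K/(\rho-f_1)$, and define $C_1$ by $\phi(x_0^*)=x_0^*-K$. At
$x_0^*$ the right side of (\ref{ode}) equals $\rho(x_0^*-K)=f_1x_0^*$, so
$\phi'(x_0^*)=1$. Here $A_0<1$, which forces $C_1>0$. Thus $\phi$ is strictly
convex and $x-K$ is its tangent at $x_0^*$. This gives (\ref{phi}).

\subsection*{The solution in both cases}

By (\ref{chain}) and (\ref{phi}), the function $\kappa_2\phi(x)-(x-K)$ is
positive at $K$ and has slope at most $\kappa_2m-1<0$ on $(0,x_0^*)$. In
Case I it therefore tends to $-\infty$. In Case II its value at $x_0^*$ is
$(\kappa_2-1)(x_0^*-K)<0$. So there is exactly one $x^*\in(K,x_0^*)$ with
\begin{equation}\label{xstar}
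\kappa_2\phi(x^*)=x^*-K.
\end{equation}
Let $A_2=\phi(x^*)/(x^*)^{\beta_2}>0$, and define the continuous functions
\begin{equation}\label{v}
\begin{aligned}
v(x,1)&=\begin{cases}
A_2x^{\beta_2}&\mbox{if }0\le x\le x^*,\\
\phi(x)&\mbox{if }x^*<x<x_0^*,\\
x-K&\mbox{if }x\ge x_0^*,
\end{cases}\\[1ex]
v(x,2)&=\begin{cases}
\kappa_2A_2x^{\beta_2}&\mbox{if }0\le x\le x^*,\\
x-K&\mbox{if }x>x^*.
\end{cases}
\end{aligned}
\end{equation}
Statements about $x\ge x_0^*$ are void in Case I. In each case these are the
functions of \cite{Z}. The proposed continuation region is
\[
D=\big((0,x_0^*)\times\{1\}\big)\cup\big((0,x^*)\times\{2\}\big).
\]
By construction, $v=x-K$ outside $D$ for $x>0$.

\begin{thm}\label{T1}
Assume {\rm (A1)} and {\rm (A2)}. On $(0,\infty)$, the function $v(\cdot,1)$
is $C^1$, and $v(\cdot,2)$ is $C^1$ except for a corner at $x^*$. Moreover,
\begin{equation}\label{bounds}
(x-K)^+\le v(x,2)\le v(x,1)\le mx,
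\end{equation}
and
\begin{equation}\label{super}
\mathcal Lv=0\ \mbox{ on }D,\qquad \mathcal Lv\ge0\ \mbox{ outside }D,
\end{equation}
where either one-sided derivative may be used at $(x^*,2)$. In particular, $v$
solves {\rm (\ref{HJB})}.
\end{thm}

\noindent{\it Proof.}
Write $u=v(\cdot,1)$ and $w=v(\cdot,2)$.

\smallskip
{\it The slope bound.} By (\ref{h}) and (\ref{ode}), the equation
\[
f_1xu'=(\rho+\lambda_1)u-\lambda_1w
\]
holds on both $(0,x^*)$ and $(x^*,x_0^*)$. Its right side is continuous, so
$u'$ has no jump at $x^*$. In Case II it has none at $x_0^*$ either, because
$\phi'(x_0^*)=1$. Hence $u$ is $C^1$ and, with (\ref{h}), $\mathcal Lv=0$ on
all of $D$. Now $u'\le m$ on $[x^*,\infty)$ by (\ref{phi}), and $u'$ is
increasing on $(0,x^*]$ because $\beta_2>1$. Together with (\ref{chain}), this
yields
\begin{equation}\label{slope}
u'(x)\le m<p_2(1)<\frac1{\kappa_2}\qquad\mbox{for all }x>0.
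\end{equation}

{\it The payoff inequalities.} By (\ref{slope}), $\kappa_2u-(x-K)$ is strictly
decreasing, and it vanishes at $x^*$. So $u>w=\kappa_2u>(x-K)^+$ on $(0,x^*)$.
On $[x^*,\infty)$ we have $u\ge x-K=w>0$ by (\ref{phi}). Also $u(x)\le mx$,
since $u(0)=0$ and $u'\le m$. This proves (\ref{bounds}).

\smallskip
{\it The generator inequalities.} The function
\[
R(x):=\mathcal Lv(x,2)=(\rho+\lambda_2)w+|f_2|\,xw'-\lambda_2u
\]
vanishes on $(0,x^*)$. At $x^*$ only $w'$ jumps, from $\kappa_2u'(x^*)$ to
$1$. Using (\ref{slope}) twice, we get
\[
R(x^*+)=|f_2|\,x^*\big(1-\kappa_2u'(x^*)\big)>0
\]
and
\[
R'(x)=\lambda_2\big(p_2(1)-u'(x)\big)>0\qquad\mbox{for }x>x^*.
\]
So $R\ge0$. Finally, $\mathcal Lv(x,1)=(\rho-f_1)x-\rho K\ge0$ for
$x\ge x_0^*$. \hfill$\Box$

\begin{rem}{\rm
In Case I, equation (\ref{xstar}) is linear. Since $u$ is $C^1$, we also have
$\beta_2\phi(x^*)=x^*\phi'(x^*)$. These two equations give the two formulas of
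\cite{Z}:
\[
x^*=\frac{K+\kappa_2B_0}{1-\kappa_2A_0}
=\frac{\rho+\lambda_1-f_1}{\rho+\lambda_1}\cdot\frac{K\beta_2}{\beta_2-1}.
\]
}\end{rem}

\begin{rem}{\rm
In Case II, Theorems 2 and 4 of \cite{Z} assume that
\[
x^*\le X_0:=\min\left\{\frac{K\beta_2}{\beta_2-1},\
\frac{(\lambda_2-\kappa_2(\rho+\lambda_2))K}
{\lambda_2-\kappa_2(\rho+\lambda_2-f_2)}\right\}.
\]
We have not used this condition, and it is always true. Substituting
$\lambda_2=\kappa_2(\rho+\lambda_2-f_2\beta_2)$ shows that the two entries of
the minimum are equal. By (\ref{slope}),
$\beta_2(x^*-K)/x^*=\kappa_2u'(x^*)<1$, which is the inequality
$x^*<K\beta_2/(\beta_2-1)$.
}\end{rem}

\section{Verification Theorem and Numerical Examples}

One verification argument covers both cases.

\begin{thm}\label{T2}
Assume {\rm (A1)} and {\rm (A2)}. For all $x>0$ and $i=1,2$, the value
$V(x,i)$ equals the function $v(x,i)$ of {\rm (\ref{v})}, and it is attained
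by
\[
\tau^*=\inf\{t\ge0:\ (S_t,\alpha_t)\notin D\}.
\]
\end{thm}

\noindent{\it Proof.}
Put $Z_t=(S_t,\alpha_t)$. Since the price falls in state 2, $\tau^*$ is the
earlier of two stopping times. One is the first time that $S_t\ge x_0^*$. The
other is the first time, among $0$ and the jump times, at which $\alpha_t=2$
and $S_t\ge x^*$. Thus $\tau^*$ is a stopping time, and
$v(Z_{\tau^*})=S_{\tau^*}-K$ when it is finite.

Let $\tau$ be any stopping time and let $t>0$. Dynkin's formula
(Lemma~\ref{dynkin}) at $\tau\wedge t$ and (\ref{super}) give
\begin{equation}\label{stop}
v(x,i)\ge E\left[e^{-\rho\tau}v(Z_\tau)I_{\{\tau\le t\}}\right]
+E\left[e^{-\rho t}v(Z_t)I_{\{\tau>t\}}\right],
\end{equation}
with equality for $\tau=\tau^*$. The same formula applied to $h$ gives
\[
\kappa_2ES_t^{\beta_2}\le Eh(Z_t)=e^{\rho t}h(x,i)\le e^{\rho t}x^{\beta_2}.
\]
By (\ref{bounds}) and Jensen's inequality, the last term of (\ref{stop}) is
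therefore nonnegative and at most
\[
m\,e^{-\rho t}ES_t\le m\,x\,\kappa_2^{-1/\beta_2}e^{-\rho(1-1/\beta_2)t}.
\]
This tends to $0$ as $t\to\infty$, because $\beta_2>1$. Since $v\ge(x-K)^+$,
monotone convergence in (\ref{stop}) yields
\[
v(x,i)\ge E\left[e^{-\rho\tau}v(Z_\tau)I_{\{\tau<\infty\}}\right]
\ge J(x,i,\tau).
\]
Both inequalities are equalities for $\tau=\tau^*$. \hfill$\Box$

\medskip
The corollary in \cite{Z} follows, with an explicit constant.

\begin{cor}
Under {\rm (A1)} and {\rm (A2)}, every stopping time $\tau$ satisfies
\[
E\left[I_{\{\tau<\infty\}}\,e^{-\rho\tau}
\exp\int_0^\tau f_{\alpha_s}\,ds\right]\le m.
\]
\end{cor}

\noindent{\it Proof.}
The left side multiplied by $x$ is at most $V(x,i)+K\le mx+K$. Divide by $x$
and let $x\to\infty$. \hfill$\Box$

\subsubsection*{Example 1 (Case I).}

Let $\rho=1$, $f_1=2$, $f_2=-1$, $\lambda_1=6$, $\lambda_2=3$ and $K=7$. Then
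$\beta_2=2$ and $\kappa_2=1/2$, and (\ref{slope}) reads $u'\le6/5<5/3<2$. The
threshold is $x^*=10$. Below it, $v(x,1)=0.06x^2$ and $v(x,2)=0.03x^2$. Above
it, $v(x,1)=1.2x-6$, $v(x,2)=x-7$ and $R(x)=4+1.4(x-10)$.

\subsubsection*{Example 2 (Case II).}

Take the parameters of \cite[Example 2]{Z}: $\rho=0.1$, $f_1=0.07$,
$f_2=-0.03$, $\lambda_1=\lambda_2=1$ and $K=0.01$. Then
$\beta_2\approx4.0066$, and the constants in (\ref{slope}) are $m=1$,
$p_2(1)=1.13$ and $1/\kappa_2\approx1.2202$. We obtain $x_0^*=1/30$,
$x^*\approx0.012478$ and $X_0\approx0.013326$, in agreement with the values
reported there.

\section{Conclusion}

Under (A1) and (A2), it is optimal to sell in the falling state at any price
of at least $x^*$. In the rising state one sells only if $\rho>f_1$, and then
at any price of at least $\rho K/(\rho-f_1)$. No further condition on the
parameters is needed. The verification is short because the first-order
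equation makes $v(\cdot,1)$ smooth across $x^*$, after which one slope bound
controls the inequalities on both sides of that threshold.

\section{Appendix}

Dynkin's formula is standard for piecewise deterministic processes; see Davis
\cite{Davis}. We include the argument to show that the corner of $v(\cdot,2)$
causes no difficulty.

\begin{lem}\label{dynkin}
Assume {\rm (A1)}. Let $g(\cdot,1)$ and $g(\cdot,2)$ be continuous and
piecewise $C^1$ on $(0,\infty)$, with finitely many corners. Let
$Z_t=(S_t,\alpha_t)$ start from $(x,i)$ with $x>0$. Then, for every bounded
stopping time $\sigma$,
\[
g(x,i)=E\left[e^{-\rho\sigma}g(Z_\sigma)\right]
+E\int_0^\sigma e^{-\rho s}\mathcal Lg(Z_s)\,ds.
\]
\end{lem}

\noindent{\it Proof.}
Let $N_t$ count the jumps of the chain, so that
$M_t=N_t-\int_0^t\lambda_{\alpha_s}ds$ is a martingale. Between jumps $S$ is
strictly monotone, so in bounded time it meets the corners only finitely
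often. Apply the fundamental theorem of calculus between these times and the
jump times, and add the jumps. The result is
\begin{multline*}
e^{-\rho t}g(Z_t)-g(x,i)+\int_0^te^{-\rho s}\mathcal Lg(Z_s)\,ds\\
=\int_0^te^{-\rho s}\big[g(S_s,3-\alpha_{s-})-g(S_s,\alpha_{s-})\big]\,dM_s.
\end{multline*}
The last integrand is predictable. It is bounded on $[0,t]$, because
$xe^{f_2t}\le S_s\le xe^{f_1t}$ there. So the right side is a martingale
starting at $0$, and optional stopping at $\sigma$ gives the formula.
\hfill$\Box$

\end{document}
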